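# Uniform Performance without Group Labels: Minimax Rates and the Limits of Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization (DRO) is often used to protect subpopulations that are not identified in the data. We determine how well any method can do this, and how close DRO comes, for linear regression on an arbitrary mixture of centered Gaussian groups. Call a group *neglected* if its risk exceeds $\gamma$ times the optimal worst-group risk. With $n$ observations in dimension $d\gtrsim\log^2n$ and no group labels, the minimax neglected mass is $(d/n)^{\beta(\gamma)}$ up to logarithmic factors, where
$$\beta(\gamma)=\max\Big\{\tfrac2\pi\arccos\gamma^{-1/2},\ 1-\gamma^{-1}\Big\}.$$
One estimator attains this rate for all $\gamma>1$ in $\widetilde O(nd^2)$ operations, without estimating the mixture. The best exponent for $f$-divergence DRO, over all divergences and radii, is $1-\gamma^{-1}$, so DRO is optimal exactly when $\gamma\ge2$. For Student groups the minimax exponent is $\frac1\pi\arccos\gamma^{-1/2}$, while DRO is inconsistent. For general Gaussian scale-mixture shapes, we reduce the problem to a univariate modulus of continuity.

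## 1 Introduction

A predictor with small average error may serve some parts of a population badly. When each observation carries a group label, one can minimize the largest group risk directly. In many applications the labels are missing, and even the number of groups is unknown.

Duchi and Namkoong [8] propose distributional robustness as a substitute for the labels. For linear regression, their plug-in estimator is
$$\widehat\theta_{f,\rho}\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \sup\Big\{\sum_{i=1}^nQ_i(Y_i-X_i^\top\theta)^2:\ Q\ge0,\ \sum_iQ_i=1,\ \frac1n\sum_if(nQ_i)\le\rho\Big\}.\tag{1}$$
Their Example 5 suggests that this can do more than bound the worst-group risk from above. In a mixture of Gaussian regressions, the population minimizer of the conditional value-at-risk (CVaR) converges, as the tail level vanishes, to the minimizer of the worst-group risk. Thus the solution that appears to require labels is determined without them.

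That limit uses arbitrarily extreme tails, which a finite sample does not contain. It leaves open how much protection $n$ observations can buy, and whether (1) is the right way to buy it. Duchi and Namkoong also single out the choice of $f$ and $\rho$ as the main unresolved issue in their framework. We answer these questions in the mixture model.

Let $\mu$ be the distribution of the latent group $v$, let $R_v(\theta)$ be the mean squared error in group $v$, and set
$$R^\star=\inf_\theta\operatorname*{ess\,sup}_vR_v(\theta),\qquad N_\gamma(\theta)=\mu\{v:R_v(\theta)>\gamma R^\star\}.\tag{2}$$
We call $N_\gamma$ the *neglected mass*. If every group has mass at least $\alpha$, then $N_\gamma(\theta)<\alpha$ says exactly that the worst-group risk of $\theta$ is within a factor $\gamma$ of optimal. The definition also makes sense for a continuum of groups.

We first reduce the minimax neglected mass to a one-dimensional extremal problem (Section 2). We then solve that problem for Gaussian and Student groups, giving an efficient estimator (Section 3) and matching lower bounds (Section 4). Section 5 optimizes (1) over $f$ and $\rho$. Up to logarithmic factors, each rate is a power of $d/n$, with the following exponents.

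| Groups | Best estimator | Best choice of $(f,\rho)$ in (1) |
|---|---|---|
| Gaussian, $1<\gamma<2$ | $\frac2\pi\arccos\gamma^{-1/2}$ | $1-1/\gamma$ |
| Gaussian, $\gamma\ge2$ | $1-1/\gamma$ | $1-1/\gamma$ |
| Student, $\gamma>1$ | $\frac1\pi\arccos\gamma^{-1/2}$ | $0$ |

For example, to serve all Gaussian groups of mass $\alpha$ within a factor $1+\epsilon$, the required sample size is a power of $1/\alpha$. As $\epsilon\downarrow0$, the optimal power is asymptotic to $\pi/(2\sqrt\epsilon)$. For DRO it is $1+1/\epsilon$.

The gap arises because DRO gives more weight to larger losses, whereas the best evidence of a neglected group need not lie in the tail. Our estimator applies an oscillating function to the residuals. Its contributions nearly cancel within every well-served group and accumulate within every badly served one.

**Related Work.** The closest results are the population limit in [8] and the maximin effects of Meinshausen and Bühlmann [21]. The guarantee in [21] for unknown groups requires that some subsets of the sample chosen by the analyst be drawn from single groups. Worst-group learning with labels is studied in [20, 24], and methods without labels include [13, 19]. Hu et al. [15] exhibit a different limitation of DRO, in classification.

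Work since [8] has sharpened the sample and oracle complexity of the robust objective itself [1, 16, 17]. Its benchmark is the optimal robust risk, which does not give a guarantee relative to $R^\star$. Algorithms that learn mixtures of regressions [18], including a recent polynomial-time algorithm for standard Gaussian design and common noise level [25], assume finitely many components. We allow any mixing distribution, with group-specific designs and noise levels and no separation. To our knowledge, no minimax rates for (2) were known.

Several of our tools are borrowed. Hellinger moduli go back to Donoho and Liu [7]. Combining convex duality with the three-lines theorem to evaluate such moduli is a method of Polyanskiy, Suresh and Wu [22] and Polyanskiy and Wu [23]. The exponent $1-1/\gamma$ for $\gamma\ge2$ is the heteroscedastic detection boundary of Cai, Jeng and Jin [6] for a simple null. Our null is composite, which changes the answer for $\gamma<2$. Related problems for location mixtures appear in [4, 5, 11]. We also use Mellin deconvolution as in [2] and the online Newton step of Hazan, Agarwal and Kale [14].

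**Notation.** Throughout, $1\le d\le n$, $L=\log n$ and $B=n^{10}$. The symbols $c,C,\lesssim,\gtrsim$ involve positive constants depending only on $\gamma>1$ and the shape defined below. We assume that $n$ exceeds a constant of the same kind. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $x_+=\max\{x,0\}$. The variables $G,G'$ are independent standard normals.

## 2 Formulation

Fix a random variable $S>0$ with known law and $\mathbb ES^2=1$, which we call the *shape*. A group $v$ is specified by a positive semidefinite matrix $M_v$ of order $d+1$. Each observation is generated independently by
$$v\sim\mu,\qquad (X,Y)=S\,M_v^{1/2}Z,\qquad Z\sim\mathsf N(0,I_{d+1}),\tag{3}$$
with $v,S,Z$ independent. Only $(X,Y)$ is observed. Put $W=SG$ and $\sigma_v(\theta)=R_v(\theta)^{1/2}$. Within group $v$, the residual $Y-X^\top\theta$ is distributed as $\sigma_v(\theta)W$.

Let $\mathcal P$ consist of all $\mu$ such that $\operatorname{tr}M_v\le B$ almost surely, $R^\star\ge1/B$, and the infimum in (2) is attained at some $\theta^\star$ with $\|\theta^\star\|^2\le B$. These conditions only exclude superpolynomial scales, and the exponent $10$ in $B$ has no significance. Taking $\theta=0$ shows that $R^\star\le B$. The minimax neglected mass is
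$$\mathfrak M_n(\gamma)=\inf_{\widehat\theta}\sup_{\mu\in\mathcal P}\mathbb E\,N_\gamma(\widehat\theta),$$
where the infimum includes randomized estimators.

For a distribution $\pi$ on $[0,\infty)$, let $P_\pi$ be the law of $\sigma W$ with $\sigma\sim\pi$ independent of $W$. Define
$$\omega_\gamma(\delta)=\sup\big\{\pi_1([\sqrt\gamma,\infty)):\ \pi_0([0,1])=1,\ H^2(P_{\pi_0},P_{\pi_1})\le\delta\big\}.$$
This is the largest mass of badly served groups whose presence is nearly invisible in the residual distribution. It governs the $d$-dimensional problem.

**Theorem 1.** *For any shape and any $\eta\in[1/L,1/2]$,*
$$\mathfrak M_n(\gamma)\lesssim L\,\omega_{\gamma(1-\eta)^2}(d/n).$$
*If $d\ge\lceil4\gamma/\eta^2\rceil$, then also $\mathfrak M_n(\gamma)\gtrsim\eta^2\,\omega_{\gamma/(1-\eta)^2}(d/n)$.*

The proof is in Appendix A. Its upper bound uses exhaustive search, which we avoid for the two shapes below.

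### 2.1 Examples

**Example 1 (Gaussian groups).** Take $S=1$. Then (3) says that $X\sim\mathsf N(0,\Sigma_v)$ and $Y=X^\top\theta_v+\varepsilon$, where the Gaussian noise variance also depends on $v$. This is the model of [8, Example 5], with singular covariances allowed. For this shape we set
$$\beta(\gamma)=\max\Big\{\tfrac2\pi\arccos\gamma^{-1/2},\ 1-\gamma^{-1}\Big\}.$$
With $a=\arccos\gamma^{-1/2}$, the two terms are $2a/\pi$ and $\sin^2a$. They agree at $a=0,\pi/4,\pi/2$, and $\sin^2$ changes from convex to concave at $\pi/4$. The first term is therefore strictly larger exactly when $\gamma<2$.

**Example 2 (Student groups).** Take $S^2=(k-2)/\chi_k^2$ with $k>2$, so that each group is multivariate $t$ with $k$ degrees of freedom. For this shape we set
$$\beta(\gamma)=\tfrac1\pi\arccos\gamma^{-1/2}.$$

In both examples $\beta$ is strictly increasing and locally Lipschitz on $(1,\infty)$.

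## 3 Convergence Guarantees

For an odd function $h:\mathbb R\to\mathbb R$, let $\psi(\sigma)=\mathbb E[\sigma W\,h(\sigma W)]$. We call $h$ a *$V$-score* if it satisfies three conditions:

- **(S1)** $|h(r)|\le V$ and $|rh(r)|\le V$ for all $r$.
- **(S2)** $|\psi(\sigma)|\le\sigma$ for $\sigma\le1$, and $\psi(\sigma)\ge-1$ for $\sigma\ge1$.
- **(S3)** $\mathbb E[(\sigma^2W^2+W^2+S^2)\,h(\sigma W)^2]\le V(1+\psi(\sigma)_+)$ for all $\sigma$.

In a group with $\sigma_v(\theta)>0$, the vector $-h(Y-X^\top\theta)X$ has mean $\psi(\sigma_v(\theta))\nabla\log\sigma_v(\theta)$. A score thus weights each group's gradient by a function of that group's risk, without identifying the group. We want this weight to grow as fast as possible once $\sigma$ passes $1$.

**Proposition 1.** *For the Gaussian and Student shapes and each $V\in[e^\pi,n]$, there is an explicit $V$-score, not depending on $\gamma$, such that*
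$$1+\psi(\sigma)_+\gtrsim L^{-5}V^{\beta(\gamma)}\qquad\text{whenever }\sigma^2\ge\gamma e^{-6/L}.$$

See Section B.2 for the constructions. In the Gaussian case, with $\nu=\pi^{-1}\log V$, the score is a multiple of $h_1+h_2$, where
$$h_1(r)=\operatorname{sign}(r)\sinh(\pi\nu)\,e^{r^2/4}K_{i\nu}(r^2/4),\qquad h_2(r)=\frac Vr\,\mathbf 1\{r^2>2\log V\}.\tag{4}$$
Here $K_{i\nu}$ is the modified Bessel function of imaginary order, and both functions are set to zero at $r=0$. The oscillating part $h_1$ gives the arccosine exponent. The tail part $h_2$ gives $1-1/\gamma$.

The estimator $\widehat\theta$ uses this score with $V=n/(dL^3)$. If $V<e^\pi$, it returns $0$. Otherwise it proceeds as follows.

1. Form $J=\lceil\log_2n\rceil$ disjoint folds of size $T=\lfloor n/(2J)\rfloor$. Hold out the remaining observations.
2. For each fold and each scale $s=B^{-1/2}e^{j/L}\le eB^{1/2}$, $j=0,1,\dots$, start from $\theta_1=0$ and $A_0=I/B$. With $\kappa=1/(2LV)$, iterate over the fold:
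$$r_t=\frac{Y_t-X_t^\top\theta_t}s,\quad g_t=-\frac{\kappa h(r_t)X_t}s,\quad A_t=A_{t-1}+g_tg_t^\top,\quad\theta_{t+1}=\theta_t-A_t^{-1}g_t.$$
Record the candidate $(\theta_t,s)$ for one uniformly random $t\le T$.
3. Accept a candidate $(\theta,s)$ if the held-out average of $rh(r)$, with $r=(Y-X^\top\theta)/s$, is at most $3L^2$. Return the $\theta$ of an accepted candidate with the smallest $s$, or $0$ if there is none.

**Theorem 2.** *For the Gaussian and Student shapes and every $\mu\in\mathcal P$, with probability at least $1-2/n$, simultaneously for all $\gamma>1$,*
$$N_\gamma(\widehat\theta)\lesssim L^{10}(d/n)^{\beta(\gamma)}.$$
*Computing $\widehat\theta$ takes $O(nd^2L^3)$ arithmetic operations and evaluations of the univariate function $h$.*

We prove this in Section B.1. The procedure does not use $\gamma$, $R^\star$, or any information about the number or sizes of the groups.

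## 4 Lower Bounds

### 4.1 Lower bounds on the modulus

A small number of well-served groups can imitate a badly served one.

**Proposition 2.** *Let the shape be Gaussian or Student, and let $\sigma_1=\sqrt\gamma/(1-1/L)$. There are finitely supported distributions $\pi_0$ on $(0,1]$ and $\pi_1$ on $(0,1]\cup\{\sigma_1\}$ with*
$$H^2(P_{\pi_0},P_{\pi_1})\le\frac d{16n},\qquad\pi_1(\{\sigma_1\})\ge L^{-C}(d/n)^{\beta(\gamma)}.$$
*Every other atom of either distribution has mass at least $cL^{-2}$.*

The proof is in Section C.1.

### 4.2 Lower bounds on learning

Embedding this pair in a regression problem shows that Theorem 2 is sharp in both $n$ and $d$.

**Theorem 3.** *For the Gaussian and Student shapes, if $d\ge5\gamma L^2$, then*
$$L^{-C}(d/n)^{\beta(\gamma)}\le\mathfrak M_n(\gamma)\le CL^{10}(d/n)^{\beta(\gamma)}.$$

We also obtain an exact threshold for the worst-group risk. For $b\in(0,1)$, let $\mathcal P_b\subset\mathcal P$ contain the finite mixtures in which every group has mass at least $n^{-b}$. Define
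$$\gamma^\star_{\rm Gauss}(b)=\begin{cases}\sec^2(\pi b/2),&b\le1/2,\\1/(1-b),&b>1/2,\end{cases}\qquad\gamma^\star_{\rm Student}(b)=\begin{cases}\sec^2(\pi b),&b<1/2,\\\infty,&b\ge1/2.\end{cases}$$

**Corollary 1.** *Fix $b$ and $\gamma$, and suppose $L^3\le d=n^{o(1)}$. For all large $n$:*

1. *If $\gamma>\gamma^\star(b)$, then for every $\mu\in\mathcal P_b$ we have $\max_vR_v(\widehat\theta)\le\gamma R^\star$ with probability at least $1-2/n$.*
2. *If $1<\gamma<\gamma^\star(b)$, every estimator violates this inequality with probability at least $1/4$ for some $\mu\in\mathcal P_b$ with $O(L^4)$ groups.*

Both results are proved in Section C.2. With labels, each Gaussian group in $\mathcal P_b$ would supply far more than $d$ observations, and empirical covariances would give the factor $1+o(1)$. Thus $\gamma^\star_{\rm Gauss}(b)$ is the exact price of the missing labels.

## 5 Choice of uncertainty set

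We now return to the estimator (1). For Gaussian groups, one uncertainty set attains the best DRO exponent for every $\gamma$. It is CVaR at level about $(d\log n)/n$, whose objective is the average of the largest losses [9].

**Theorem 4.** *Let the shape be Gaussian and $m=\lceil dL\rceil\le n$. For every $\mu\in\mathcal P$, with probability at least $1-2/n$, every minimizer $\theta$ of the average of the $m$ largest squared residuals satisfies*
$$N_\gamma(\theta)\lesssim L^{3/2}(d/n)^{1-1/\gamma}\qquad\text{for all }\gamma>1.$$

The level depends on the sample size and dimension, and not on the sizes of the groups to be protected. No other choice improves the exponent, even one made after seeing the data.

**Theorem 5.** *Let $d\ge\lceil L\rceil$. Set $\Delta(x)=L^{-2}x^{1-1/\gamma}$ for the Gaussian shape and $\Delta(x)=1$ for the Student shape.*

1. *There is $\mu\in\mathcal P$ such that, with probability at least $1/2$, for all $(f,\rho)$ simultaneously, problem (1) has a minimizer with $N_\gamma\gtrsim\Delta(d/n)$.*
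2. *There is $\mu\in\mathcal P$, all of whose groups have mass at least $c\Delta(1/n)$, such that with probability at least $1/2$, for all $(f,\rho)$ simultaneously, every minimizer has $N_\gamma\gtrsim\Delta(1/n)$.*

The proofs are in Appendix D. The first part holds for any objective that attains its minimum and is a symmetric, convex, nondecreasing function of the absolute residuals. The second part shows that tie-breaking cannot repair the exponent in $n$.

In the setting of Corollary 1, the threshold for optimally tuned DRO is therefore $1/(1-b)$ for Gaussian groups. For Student groups, DRO guarantees no finite factor.

## 6 Discussion and further work

For Gaussian groups, tail-based robustness is optimal for very rare groups ($b\ge1/2$). For more common groups it loses a polynomial factor in sample size. For Student groups it fails, although polynomial rates remain possible.

These conclusions rely on centered groups of known shape. Some restriction on the groups is needed, since otherwise any event can be declared a group, and the worst group of a given mass is then described by CVaR [8, Example 3]. We do not know the rates when the shape is only partly known.

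Our hard instances have ill-conditioned, group-specific designs, and a common design might permit better exponents. We have not optimized the logarithmic factors or studied the numerical behavior of (4). Extensions to classification and to nonlinear predictors remain open.

## References

[1] E. Aigner-Horev, D. Rosenberg and R. Weiss. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.

[2] D. Belomestny and A. Goldenshluger. Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

[3] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.*, 2005.

[4] J. Brennan, R. K. Vinayak and K. Jamieson. Estimating the number and effect sizes of non-null hypotheses. *ICML*, 2020.

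[5] V.-E. Brunel, J. M. Klusowski and D. Yang. Estimation of convex supports from noisy measurements. arXiv:1804.09879.

[6] T. T. Cai, X. J. Jeng and J. Jin. Optimal detection of heterogeneous and heteroscedastic mixtures. *J. R. Stat. Soc. B*, 2011.

[7] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

[8] J. C. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 2021. arXiv:1810.08750.

[9] Y. Fan, S. Lyu, Y. Ying and B.-G. Hu. Learning with average top-k loss. *NeurIPS*, 2017.

[10] S. Ghosal and A. van der Vaart. *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press, 2017.

[11] A. Goldenshluger and A. Tsybakov. Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.*, 2004.

[12] I. S. Gradshteyn and I. M. Ryzhik. *Table of Integrals, Series, and Products*, 7th ed. Academic Press, 2007.

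[13] T. Hashimoto, M. Srivastava, H. Namkoong and P. Liang. Fairness without demographics in repeated loss minimization. *ICML*, 2018.

[14] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[15] W. Hu, G. Niu, I. Sato and M. Sugiyama. Does distributionally robust supervised learning give robust classifiers? *ICML*, 2018.

[16] D. Levy, Y. Carmon, J. C. Duchi and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.

[17] Yan Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.

[18] Yuanzhi Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. *COLT*, 2018.

[19] E. Z. Liu et al. Just train twice: improving group robustness without training group information. *ICML*, 2021.

[20] N. S. Manoj and K. K. Patel. Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252, 2026.

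[21] N. Meinshausen and P. Bühlmann. Maximin effects in inhomogeneous large-scale data. *Ann. Statist.*, 2015.

[22] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[23] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[24] S. Sagawa, P. W. Koh, T. Hashimoto and P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.

[25] *Learning mixtures of linear regressions in polynomial time*. Preprint, arXiv:2612.50967.

## A Proof of Theorem 1

Replacing $\pi_1$ by $(1-t)\pi_0+t\pi_1$ and using convexity of $H^2$ gives
$$\omega_\gamma(t\delta)\ge t\,\omega_\gamma(\delta),\qquad0\le t\le1.\tag{5}$$
Since $\omega_\gamma(2)=1$, we have $\omega_\gamma(d/n)\ge1/(2n)$.

### A.1 Upper bound

We use the Le Cam–Birgé testing theorem [10, Appendix D]. Suppose two convex sets of probability measures have a common dominating measure, and every pair of members, one from each set, satisfies $H^2\ge\delta$. Then some test based on $n$ i.i.d. observations has both worst-case error probabilities at most $2e^{-n\delta/2}$.

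Let $\gamma'=\gamma(1-\eta)^2$. By the definition of $\omega$, the theorem applies to the null $\{P_\pi:\pi([0,1])=1\}$ and the alternative $\{P_\pi:\pi([\sqrt{\gamma'},\infty))>\omega_{\gamma'}(\delta)\}$. Both are dominated by Lebesgue measure plus an atom at zero.

Let $\theta$ range over an $\eta/(2B)$-net of the ball of radius $\sqrt B$, and let $s$ range over the values $B^{-1/2}(1+\eta/2)^j\le2\sqrt B$, $j\ge0$. There are at most $e^{CdL}$ pairs. For each pair, apply the test to the residuals $(Y_i-X_i^\top\theta)/s$. Their law is $P_\pi$, where $\pi$ is the law of $\sigma_v(\theta)/s$. With $\delta=C'dL/n$ and $C'$ large, no test errs, except with probability $1/n$.

Each $\sigma_v$ is $\sqrt B$-Lipschitz. Some pair therefore satisfies
$$\operatorname*{ess\,sup}_v\sigma_v(\theta)\le s\le(1+\eta/2)^2\sqrt{R^\star}\le\sqrt{R^\star}/(1-\eta),$$
and this pair is accepted. Return an accepted pair $(\widehat\theta,\widehat s)$ with the smallest scale. Every neglected group has $\sigma_v(\widehat\theta)/\widehat s>\sqrt{\gamma'}$, so $N_\gamma(\widehat\theta)\le\omega_{\gamma'}(\delta)$. Hence $\mathfrak M_n(\gamma)\le\omega_{\gamma'}(\delta)+1/n$, and (5) completes the bound.

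### A.2 Lower bound

**Lemma 1.** *Let $\eta\in(0,1/2]$, $q=\lceil4\gamma/\eta^2\rceil\le d$ and $\sigma_1=\sqrt\gamma/(1-\eta)$. Suppose that $\pi_0([0,1])=\pi_1([0,n^2])=1$, that $\pi_1([\sigma_1,\infty))=\alpha>0$, and that $H^2(P_{\pi_0},P_{\pi_1})\le d/(16n)$. Then there is a prior on $\mathcal P$ under which every estimator has*
$$\mathbb EN_\gamma\ge\frac\alpha{8q}\qquad\text{and}\qquad\mathbb P(N_\gamma>0)\ge\frac14.$$

*Proof.* Divide the first $qD$ coordinates into $D=\lfloor d/q\rfloor$ cells of size $q$. Choose one coordinate $j_i$ uniformly from each cell $i$, independently, and let $\mathcal J=\{j_1,\dots,j_D\}$. Given $\mathcal J$, the mixture has the following parts.

- With mass $1/4$, $X=0$ and $Y=W$. The risk is $1$.
- With mass $1/4$, $Y=0$ and $X$ has covariance $I/D$. The risk is $\|\theta\|^2/D$.
- For each $j\le qD$, with mass $1/(2qD)$, $Y=\sigma W$ and $X=Ye_j$. Here $\sigma\sim\pi_1$ if $j\in\mathcal J$, and $\sigma\sim\pi_0$ otherwise. The group $(j,\sigma)$ has risk $\sigma^2(1-\theta_j)^2$.

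Taking $\theta$ to be the indicator vector of $\mathcal J$ shows that $R^\star=1$ and that the mixture belongs to $\mathcal P$.

For an estimator $\widehat\theta$, set $\mathcal T=\{j\le qD:\widehat\theta_j\ge\eta\}$ if $\|\widehat\theta\|^2\le\gamma D$, and $\mathcal T=\varnothing$ otherwise. In the latter case the second group is neglected. In the former, all groups $(j,\sigma)$ with $j\notin\mathcal T$ and $\sigma\ge\sigma_1$ are neglected. In both cases,
$$|\mathcal T|\le\frac{qD}4,\qquad N_\gamma(\widehat\theta)\ge\frac\alpha{2qD}\,|\mathcal J\setminus\mathcal T|.\tag{6}$$

Let $\mathbb P_{ij}$ be the law of the sample given $j_i=j$. Let $\mathbb P_{i0}$ be its law when all coordinates of cell $i$ use $\pi_0$. With the other cells fixed, the corresponding one-observation laws differ only in a component of mass $1/(2qD)\le1/d$. Their squared Hellinger distance is thus at most $1/(16n)$. Subadditivity of $H^2$ over products, the inequality $\mathrm{TV}\le H$, and averaging over the other cells give $\mathrm{TV}(\mathbb P_{ij},\mathbb P_{i0})\le1/4$.

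Writing $\mathcal T_i$ for the part of $\mathcal T$ in cell $i$ and using this bound twice,
$$\mathbb P(j_i\in\mathcal T)\le\frac14+\frac{\mathbb E_{i0}|\mathcal T_i|}q\le\frac12+\frac{\mathbb E|\mathcal T_i|}q.$$
Summing over $i$ gives $\mathbb E|\mathcal J\setminus\mathcal T|\ge D/4$. Both claims follow from (6). ∎

To prove the theorem, let $\delta=d/n$ and take any pair feasible for $\omega_{\sigma_1^2}(\delta)$. Chebyshev's inequality gives $P_{\pi_0}(|r|>n)\le n^{-2}$, so $P_{\pi_1}(|r|>n)\le(\sqrt\delta+1/n)^2\le4\delta$. Since $\mathbb P(|W|>1/n)\ge1/2$ for large $n$, we get $\pi_1((n^2,\infty))\le8\delta$.

Move this mass to the point $n^2$. By the triangle inequality, the new pair has $H^2\le25\delta$. Mixing as in (5) with $t=1/400$ produces a pair to which Lemma 1 applies, and retains a $1/400$ fraction of the mass on $[\sigma_1,\infty)$. Taking the supremum over pairs proves the lower bound. ∎

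## B Proof of Upper Bounds

### B.1 Proof of Theorem 2

If $V<e^\pi$, the claimed bound is trivial. Otherwise define
$$\Phi(\theta,s)=\int\psi(\sigma_v(\theta)/s)_+\,d\mu(v).$$
The grid contains a scale $s^\star$ with $e^{2/L}\le s^\star/\sqrt{R^\star}\le e^{3/L}$. We show that this scale produces a candidate with small $\Phi$, and then that validation recognizes such candidates.

*A good candidate.* Consider one fold at scale $s^\star$. Let
$$r_t^\star=(Y_t-X_t^\top\theta^\star)/s^\star,\qquad\xi_t=h(r_t)(r_t-r_t^\star),$$
so that $g_t^\top(\theta_t-\theta^\star)=\kappa\xi_t$. With $\|x\|_A^2=x^\top Ax$, expanding the update gives
$$\|\theta_{t+1}-\theta^\star\|_{A_t}^2=\|\theta_t-\theta^\star\|_{A_{t-1}}^2+\kappa^2\xi_t^2-2\kappa\xi_t+g_t^\top A_t^{-1}g_t.$$
The last term equals $1-\det A_{t-1}/\det A_t\le\log(\det A_t/\det A_{t-1})$. Since $\|\theta^\star\|_{A_0}^2\le1$, summation yields
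$$\kappa\sum_{t\le T}(2\xi_t-\kappa\xi_t^2)\le1+d\log\Big(1+B\sum_{t\le T}\|g_t\|^2\Big).\tag{7}$$
By (S1), $\mathbb E\|g_t\|^2\le B^2$. Jensen's inequality bounds the expectation of the right side by $CdL$.

Condition on the past and on the group $v$ of observation $t$, and put $\sigma=\sigma_v(\theta_t)/s^\star$. By (3), we may write
$$r_t=\sigma SG,\qquad r_t^\star=S(\rho_1G+\rho_2G'),\qquad(\rho_1^2+\rho_2^2)^{1/2}\le e^{-2/L}\le1-1/L.$$
For $\sigma>0$, the conditional mean of $\xi_t$ is $\psi(\sigma)(1-\rho_1/\sigma)$. If $\sigma\ge1$, the second factor lies in $[1/L,2]$. If $\sigma\le1$, then (S2) bounds the product by $2$ in absolute value, and $\psi(\sigma)_+\le1$. If $\sigma=0$, then $\xi_t=0$. In all cases the conditional mean is at least $\psi(\sigma)_+/L-3$.

By (S3), the conditional second moment of $\xi_t$ is at most $2V(1+\psi(\sigma)_+)$. Averaging over $v$ and using $\kappa=1/(2LV)$,
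$$\mathbb E[2\xi_t-\kappa\xi_t^2]\ge\mathbb E\,\Phi(\theta_t,s^\star)/L-7.$$
Inequality (7) now gives
$$\frac1T\sum_{t\le T}\mathbb E\,\Phi(\theta_t,s^\star)\le7L+\frac{CdL^2}{\kappa T}\lesssim L.$$
By Markov's inequality, the recorded candidate has $\Phi\le L^2$ with probability at least $1/2$. The folds are independent, so some candidate at scale $s^\star$ has $\Phi\le L^2$ with probability at least $1-1/n$.

*Validation.* Condition on the candidates and fix one. For a held-out observation let $U=rh(r)$. Conditions (S1)–(S3) give
$$|U|\le V,\qquad\Phi-1\le\mathbb EU\le\Phi,\qquad\mathbb EU^2\le V(1+\Phi).$$
Take $\lambda=1/(2V)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\lambda U}\le e^{\lambda(3\Phi+1)/2},\qquad\mathbb Ee^{-\lambda U}\le e^{-\lambda(\Phi-3)/2}.$$
At least $n/2$ observations are held out. By Chernoff's bound, a candidate with $\Phi\le L^2$ is rejected, or one with $\Phi>11L^2$ is accepted, with probability at most $e^{-n\lambda L^2/2}\le e^{-L^5/4}$. There are $O(L^3)$ candidates.

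With probability at least $1-2/n$, the returned pair therefore satisfies $\widehat s\le e^{3/L}\sqrt{R^\star}$ and $\Phi(\widehat\theta,\widehat s)\le11L^2$. This event does not depend on $\gamma$. Every neglected group has $\sigma_v(\widehat\theta)^2/\widehat s^2\ge\gamma e^{-6/L}$, so Proposition 1 gives
$$N_\gamma(\widehat\theta)\,L^{-5}V^{\beta(\gamma)}\lesssim1+11L^2.$$
Substituting $V$ proves the bound. Finally, there are $O(L^2)$ scales, and each rank-one update of $A_t^{-1}$ costs $O(d^2)$. Validation costs $O(ndL^3)$. ∎

### B.2 Proof of Proposition 1

Let $\nu=\pi^{-1}\log V\in[1,L]$, and write $a(\sigma)=\arccos(1/\sigma)$ for $\sigma\ge1$. Because $V\le n$, changing an exponent of $V$ by $O(1/L)$ changes that power by a constant factor.

#### B.2.1 Gaussian groups

Let $h_0=h_1+h_2$ as in (4), let $\psi_j$ correspond to $h_j$, and put $r_0=\sqrt{2\log V}=\sqrt{2\pi\nu}$.

*Size.* We start from
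$$K_{i\nu}(x)=\frac12\int_{\mathbb R}e^{-x\cosh u+i\nu u}\,du.\tag{8}$$
Shift the contour by $i\varphi$, where $0\le\varphi<\pi/2$, and use $\cosh u\ge1+u^2/2$. This gives
$$|K_{i\nu}(x)|\le e^{-\nu\varphi-x\cos\varphi}\sqrt{\pi/(2x\cos\varphi)}.$$
The choice $\varphi=0$ shows that $|h_1(r)|\lesssim V/|r|$. The choice $\varphi=\pi/2-1/\nu$ shows that $|K_{i\nu}(x)|\lesssim\sqrt\nu\,e^{-\pi\nu/2}$ for $x\ge1$.

The latter bound also holds for $x\le1$. Indeed, $K_{i\nu}=-\pi\operatorname{Im}I_{i\nu}/\sinh(\pi\nu)$, and the power series of $I_{i\nu}$ gives
$$|I_{i\nu}(x)|\le\frac{I_0(x)}{|\Gamma(1+i\nu)|}=I_0(x)\sqrt{\frac{\sinh\pi\nu}{\pi\nu}}.$$
Thus $|h_1(r)|\lesssim\sqrt{\nu V}e^{r^2/4}$ everywhere. Treating $|r|\le r_0$ and $|r|>r_0$ separately, we obtain
$$(1+|r|)\,|h_0(r)|\lesssim\nu\min\{\sqrt V e^{r^2/4},V\}.\tag{9}$$

*Mean.* Substituting $x=r^2/4$ and applying Fubini's theorem to (8),
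$$\psi_1(\sigma)=\frac{4\sinh\pi\nu}{\sigma\sqrt{2\pi}}\int_0^\infty\frac{\cos\nu u}{\cosh u+2\sigma^{-2}-1}\,du.$$
We use the classical integral [12, §3.983]
$$\int_0^\infty\frac{\cos\nu u}{\cosh u+\cos t}\,du=\frac{\pi\sinh\nu t}{\sinh(\pi\nu)\sin t},\qquad0<t<\pi,$$
which extends analytically to imaginary $t$. It gives
$$\psi_1(\sigma)=\sqrt{2\pi}\,\frac{\sinh(2\nu a(\sigma))}{\sin a(\sigma)}\quad(\sigma>1),\qquad\psi_1(\sigma)=\sqrt{2\pi}\,\frac{\sin2\nu y}{\sinh y}\quad(\sigma=1/\cosh y<1),$$
with the common limit at $\sigma=1$. Since $\coth y\le1+1/y$, we get $|\psi_1(\sigma)|\le\sqrt{2\pi}(1+2\nu)\sigma$ for $\sigma\le1$.

Next, $\psi_2(\sigma)=V\,\mathbb P(|G|>r_0/\sigma)$. Standard Gaussian tail bounds give $0\le\psi_2(\sigma)\le\sigma$ for $\sigma\le1$ and $\psi_2(\sigma)\gtrsim V^{1-1/\sigma^2}/r_0$ for $\sigma\ge1$. Using $1+\sinh x\ge e^x/2$ and $e^{2\nu a}=V^{2a/\pi}$, we conclude that
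$$|\psi_0(\sigma)|\lesssim\nu\sigma\quad(\sigma\le1),\qquad\psi_0(\sigma)\gtrsim V^{\beta(\sigma^2)}/r_0\quad(\sigma\ge1).\tag{10}$$

*Second moment.* By (9), the left side of (S3) for $h_0$ is at most a constant times
$$\nu^2V\,\mathbb E\big[(1+G^2)\min\{e^{\sigma^2G^2/2},V\}\big].$$
For $\sigma\ge1$, split this expectation at $|G|=r_0/\sigma$. On the inner region, $e^{(\sigma^2-1)x^2/2}\le V^{1-1/\sigma^2}$, so the contribution is $O(r_0^3V^{1-1/\sigma^2})$. The outer region contributes $O(r_0V^{1-1/\sigma^2})$. For $\sigma\le1$, monotonicity in $\sigma$ bounds the expectation by $O(r_0^3)$. By (10), the left side of (S3) is therefore $O(\nu^4V(1+\psi_0(\sigma)_+))$.

It follows that $h=h_0/(C\nu^4)$ is a $V$-score for a large absolute constant $C$. Its growth bound follows from (10). ∎

#### B.2.2 Student groups

For complex $\sigma$ with $\operatorname{Re}\sigma>0$, let $z=(\sigma-1)/(\sigma+1)$, so that $|z|<1$, and define
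$$F(\sigma)=\cosh(2\nu\arctan\sqrt z),\qquad\phi(\sigma)=\frac{\sigma^2F(\sigma)}{(1+\sigma)^4}.$$
The function $F$ is even in $\sqrt z$ and hence analytic. Since $|\operatorname{Re}\arctan w|<\pi/4$ on the unit disc, $|F|\le\sqrt V$. Thus $|\phi(\sigma)|\le\sqrt V\min\{|\sigma|^2,|\sigma|^{-2}\}$. For $\sigma\in(0,1]$ the argument of $\cosh$ is imaginary, while for $\sigma>1$ we have $z=\tan^2(a(\sigma)/2)$. Therefore
$$|F(\sigma)|\le1\quad(0<\sigma\le1),\qquad F(\sigma)=\cosh(\nu a(\sigma))\ge\tfrac12V^{\beta(\sigma^2)}\quad(\sigma>1).\tag{11}$$

Let $\widetilde\phi(\zeta)=\int_0^\infty\phi(\sigma)\sigma^{-\zeta-1}d\sigma$ for $\zeta=x+it$ with $-1/2\le x\le1$. Rotate the ray of integration to angle $\varphi\in(-\pi/2,\pi/2)$. This shows that $|\widetilde\phi(\zeta)|e^{-\varphi t}$ is the modulus of the Fourier transform of $y\mapsto\phi(e^{y+i\varphi})e^{-xy}$, a function bounded by $\sqrt Ve^{-|y|}$. Apply the $L^1$ bound and Plancherel's theorem, and let $\varphi\to\pm\pi/2$. We obtain
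$$|\widetilde\phi(x+it)|\le2\sqrt Ve^{-\pi|t|/2},\qquad\int|\widetilde\phi(x+it)|^2e^{\pi|t|}\,dt\lesssim V.\tag{12}$$

On the same strip,
$$\mathcal M(\zeta):=\mathbb E|W|^\zeta=\frac{(k-2)^{\zeta/2}\,\Gamma(\frac{1+\zeta}2)\Gamma(\frac{k-\zeta}2)}{\sqrt\pi\,\Gamma(k/2)}$$
is analytic and has no zeros. Stirling's formula gives $|\mathcal M(\zeta)|\gtrsim(1+|t|)^{(k-1)/2}e^{-\pi|t|/2}$. As $k>2$, (12) and Cauchy–Schwarz give $\int|\widetilde\phi/\mathcal M|\,dt\lesssim\sqrt V$ on each vertical line. Also, $\widetilde\phi/\mathcal M\to0$ uniformly on the strip as $|t|\to\infty$.

Define the real, even function
$$g(r)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1}\frac{\widetilde\phi(\zeta)}{\zeta\,\mathcal M(\zeta)}\,|r|^\zeta\,d\zeta.$$
Then $|g(r)|\lesssim\sqrt V|r|$. Moving the contour to $\operatorname{Re}\zeta=-1/2$ gives $g(r)=\widetilde\phi(0)+O(\sqrt V|r|^{-1/2})$. Hence $|g(r)|\lesssim\sqrt V\min\{1,|r|\}$. Fubini's theorem and Mellin inversion give
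$$\mathbb E\,g(\sigma W)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1}\widetilde\phi(\zeta)\frac{\sigma^\zeta}\zeta\,d\zeta=\int_0^\sigma\phi(u)\,\frac{du}u.\tag{13}$$

Set $h(r)=g(r)/(Cr)$ and $h(0)=0$, with $C\ge1$ large enough that $|h(r)|$ and $|rh(r)|$ are at most $\sqrt V/2$. Conditions (S1) and (S3) follow at once. By (11), the integral (13) has absolute value at most $\sigma^2/2$ for $\sigma\le1$ and increases for $\sigma\ge1$. This proves (S2). Finally, the interval $[\sqrt\gamma e^{-4/L},\sqrt\gamma e^{-3/L}]$ contributes at least $cV^{\beta(\gamma)}/L$ to (13), which proves the growth bound. ∎

## C Proof of Lower Bounds

### C.1 Proof of Proposition 2

Let $p_\sigma$ be the density of $\sigma W$.

#### C.1.1 Gaussian groups with $\gamma\ge2$

For $\lambda\in(0,1)$, set $\alpha=\lambda^{1-1/\sigma_1^2}$, $\pi_0=\delta_1$ and $\pi_1=(1-\alpha)\delta_1+\alpha\delta_{\sigma_1}$. Let $\Lambda=p_{\sigma_1}/p_1$ and $t=\sqrt{2\log(1/\lambda)}$. The inequality $(\sqrt{1+x}-1)^2\le\min\{x^2,|x|\}$, applied with $x=\alpha(\Lambda-1)$, gives
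$$H^2(P_{\pi_0},P_{\pi_1})\le\alpha^2+\alpha^2\int_{-t}^t\Lambda^2p_1+\alpha\int_{|r|>t}p_{\sigma_1}.$$
Since $\sigma_1^2\ge2$, the three terms are at most $\lambda$, $\alpha^2t\lambda^{2/\sigma_1^2-1}=t\lambda$ and $\alpha\lambda^{1/\sigma_1^2}=\lambda$. Taking $\lambda=cd/(n\sqrt L)$ proves the claim.

#### C.1.2 The remaining cases

We parametrize the scales by $z\in(-1,1)$. Let $\sigma(z)=\sqrt{1+z}$ for the Gaussian shape and $\sigma(z)=(1+z)/(1-z)$ for the Student shape.

**Lemma 2.** *There are a constant $\ell$ and functions $E_j$ with $\|E_j\|_{L^2(p_1)}\lesssim(1+j)^\ell$ such that $p_{\sigma(z)}/p_1=\sum_{j\ge0}z^jE_j$ for $|z|<1$.*

*Proof.* For the Gaussian shape, the expansion in probabilists' Hermite polynomials gives $E_j=\mathrm{He}_{2j}/(2^jj!)$. Its squared norm is $\binom{2j}j4^{-j}\le1$.

For the Student shape, with $x=r^2/(k-2)$,
$$\frac{p_\sigma(r)}{p_1(r)}=\sigma^k\Big(\frac{1+x}{\sigma^2+x}\Big)^{(k+1)/2}.$$
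This is analytic for $\operatorname{Re}\sigma>0$, that is, for complex $|z|<1$. We have
$$|\sigma^2+x|\ge|\sigma|\operatorname{Re}(\sigma+x/\sigma)=\cos(\arg\sigma)\,(|\sigma|^2+x).$$
Each of $|\sigma|$, $1/|\sigma|$ and $1/\cos(\arg\sigma)$ is at most $2/(1-|z|)$. The ratio is therefore bounded, uniformly in $r$, by $(2/(1-|z|))^\ell$ with $\ell=k+3(k+1)/2$. Cauchy's estimate on the circle $|z|=1-1/(j+2)$ finishes the proof. ∎

Let $\varrho=e^{-1/L}$, and define $\epsilon$ by $\sigma(\varrho\epsilon)=\sigma_1$. For Gaussian groups with $\gamma<2$, $\epsilon=\gamma-1+O(1/L)$. For Student groups, $\epsilon=\tan^2(\frac12\arccos\gamma^{-1/2})+O(1/L)$. In both cases $\epsilon\in(0,1)$ and
$$u:=\frac4\pi\arctan\sqrt\epsilon=2\beta(\gamma)+O(1/L).\tag{14}$$

*Approximate moment matching.* Let $Q(z)=\sum_{j\le m}Q_jz^j$ be a real polynomial of degree at most $m=\lceil2L^2\rceil$. On the strip $0\le\operatorname{Re}\zeta\le\pi/4$ we have $|\tan\zeta|\le1$, and on its left edge $\tan^2\zeta\in[-1,0]$. Hadamard's three-lines theorem, applied to $Q(\tan^2\zeta)$, gives
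$$|Q(\epsilon)|\le\Big(\sup_{[-1,0]}|Q|\Big)^{1-u}\Big(\sum_j|Q_j|\Big)^u.$$
Consequently, for $\lambda\in[1/n,1]$,
$$\lambda^u|Q(\epsilon)|\le\sup_{[-1,0]}|Q|+\lambda\sum_j|Q_j|.$$
The right side is the support function of the compact convex set
$$\operatorname{conv}\{\pm(1,z,\dots,z^m):z\in[-1,0]\}+[-\lambda,\lambda]^{m+1}.$$
This set must therefore contain $\lambda^u(1,\epsilon,\dots,\epsilon^m)$. By Carathéodory's theorem, there is a signed measure $\tau$ on at most $m+2$ points of $[-1,0]$, with total variation norm at most $1$, such that
$$\Big|\lambda^u\epsilon^j-\int z^j\,d\tau\Big|\le\lambda\qquad(0\le j\le m).\tag{15}$$
For $j>m$, the same difference is at most $2$.

*The two distributions.* Let $U$ be uniform on $\operatorname{supp}\tau\cup\{0\}$. Consider the measures
$$\tfrac14(\tau_++U)+a_0\delta_0\qquad\text{and}\qquad\tfrac14(\tau_-+U+\lambda^u\delta_\epsilon)+a_1\delta_0,$$
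where $a_0\ge1/2$ and $a_1\ge1/4$ make them probability measures. Let $\pi_0$ and $\pi_1$ be their images under $z\mapsto\sigma(\varrho z)$. The term $U$ ensures that all atoms other than $\sigma_1$ have mass at least $cL^{-2}$.

The density of $P_{\pi_0}$ is at least $p_1/2$. The zeroth moments of the two measures agree, and their atoms at zero do not affect higher moments. Bounding $H^2$ by the $\chi^2$-divergence and using Lemma 2 and (15),
$$H(P_{\pi_0},P_{\pi_1})\lesssim\lambda\sum_{j\le m}\varrho^j(1+j)^\ell+\sum_{j>m}\varrho^j(1+j)^\ell\lesssim L^{\ell+1}(\lambda+\varrho^{m/2})\lesssim L^{\ell+1}\lambda.$$
Take $\lambda=c\sqrt{d/n}\,L^{-\ell-1}$. Then $H^2\le d/(16n)$, and (14) gives $\pi_1(\{\sigma_1\})=\lambda^u/4\ge L^{-C}(d/n)^{\beta(\gamma)}$. ∎

### C.2 Proofs of Theorem 3 and Corollary 1

The upper bound in Theorem 3 follows from Theorem 2. The lower bound is Lemma 1 with $\eta=1/L$, applied to the pair from Proposition 2.

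For the corollary, note that $\gamma>\gamma^\star(b)$ implies $\beta(\gamma)>b$. Theorem 2 then gives $N_\gamma<n^{-b}$, so no group is neglected.

If $\gamma<\gamma^\star(b)$, then $\beta(\gamma)<b$. Apply Proposition 2 and Lemma 1 in dimension $q=\lceil4\gamma L^2\rceil$, and pad $X$ with zeros. The resulting mixtures have $O(L^4)$ groups, each of mass at least $L^{-C}n^{-\beta(\gamma)}\ge n^{-b}$. The second conclusion of Lemma 1 completes the proof. ∎

*Remark.* For Gaussian groups, Theorem 3 does not depend on allowing singular covariances. Add $n^{-2}I$ to every $M_v$ in Lemma 1. The new data can be simulated from the old, no risk decreases, and $R^\star\le1+2/n$. It then suffices to run the construction with $\gamma(1+2/n)$ in place of $\gamma$.

## D Proofs for the Plug-in Estimator

### D.1 Proof of Theorem 4

Rescale so that $R^\star=1$, and let $r^\star$ be the residual of $\theta^\star$. Then $\mathbb P((r^\star)^2>u)\le e^{-u/2}$. Put $u_0=2\log(n/m)$ and $U_i=((r_i^\star)^2-u_0)_+$. Integrating the tail bound gives $\mathbb Ee^{U_i/4}\le1+m/n$, so
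$$\mathbb P\Big(\sum_iU_i>8m\Big)\le e^{-m}\le1/n.$$
Off this event, the objective at $\theta^\star$ is at most $u_1=u_0+8$. Any minimizer $\theta$ thus has fewer than $m$ squared residuals above $u_1$.

We use the relative Vapnik–Chervonenkis inequality [3, Theorem 5.1] with Sauer's lemma. For a class of VC dimension $D\ge1$, with probability at least $1-1/n$, every set $A$ in the class satisfies $P(A)\le2P_n(A)+CDL/n$, where $P_n$ is the empirical measure. The sets $\{(y-x^\top\theta)^2>u_1\}$ are unions of two halfspaces, so their VC dimension is $O(d)$. Hence
$$\frac mn\gtrsim P\big((Y-X^\top\theta)^2>u_1\big)\ge N_\gamma(\theta)\,\mathbb P(G^2>u_1/\gamma)\gtrsim N_\gamma(\theta)\,\frac{(m/n)^{1/\gamma}}{\sqrt L}.$$
Rearranging gives the result. ∎

### D.2 Proof of Theorem 5

The objective in (1) is a symmetric, convex, nondecreasing function of the absolute residuals. It attains its minimum because it is continuous and dominates their mean square. We use the following consequence of the first three properties.

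> **(P)** Replacing two absolute residuals by a pair with no larger maximum and no larger sum does not increase the objective.

Indeed, the new pair is coordinatewise below a convex combination of the old pair and its transposition.

*The mixture.* Let $q=\lceil L\rceil$ and $t_0=\sqrt{2\log(n/d)}$ for the Gaussian shape. Let $q=1$ and $t_0=\infty$ for the Student shape. Put
$$D=\lfloor d/q\rfloor,\quad p=\frac1{2qD}\le\frac1d,\quad\sigma_1=\sqrt\gamma\,(1+2/q),\quad\varepsilon=\frac1{36q}.$$
With $\bar F(t)=\mathbb P(|W|>t)$, define
$$\alpha=\varepsilon\inf_{0\le t\le t_0}\frac{\bar F(t)}{\bar F(t/\sigma_1)},$$
the infimum being over finite $t$.

For the Gaussian shape, $te^{t^2/2}\bar F(t)$ is increasing. The ratio is thus at least $\sigma_1^{-1}(d/n)^{1-1/\sigma_1^2}\gtrsim(d/n)^{1-1/\gamma}$. For the Student shape, $p_{\sigma_1}\le\sigma_1^kp_1$, so the ratio is at least $\sigma_1^{-k}$. In both cases $\alpha/q\gtrsim\Delta(d/n)$.

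Form $D$ disjoint cells of $q$ coordinates. Within each cell, number the coordinates $1,\dots,q$ and create $q+1$ groups:

- Group $j\ge1$ has mass $p$, with $Y=W$ and $X=Ye_j$.
- Group $0$ has mass $\alpha p$, with $Y=\sigma_1W$ and $X=-Y(e_1+\dots+e_q)$.

The remaining mass, which is at least $1/4$, is placed on the group $(X,Y)=0$.

The residual in group $j$ is $w_jY$, where $w_j=1-\theta_j$ for $j\ge1$ and $w_0=1+\theta_1+\dots+\theta_q$. Choosing $\theta$ on a cell is equivalent to choosing $w$ with $\sum_{j=0}^qw_j=q+1$. Some $w_j$ is at least $1$, and the choice $w_0=0$, $w_j=1+1/q$ is feasible. Therefore $1\le R^\star\le(1+1/q)^2$, and the mixture lies in $\mathcal P$. Group $0$ is neglected whenever $|w_0|\ge1$.

*Domination in the sample.* Call a cell *dominated* if, for every $j\ge1$, its group-$0$ observations can be matched injectively to group-$j$ observations with strictly larger $|Y|$. We claim that each cell is dominated with probability at least $3/4$.

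Fix $j$. Let $u(t)=np\bar F(t)$ and $u_0(t)=n\alpha p\bar F(t/\sigma_1)$ be the expected numbers of observations with $|Y|>t$ in groups $j$ and $0$. Then $u_0\le\varepsilon u$ on $[0,t_0]$, and $u(t_0)\le1$.

Call a group-$0$ observation with $|Y|=t$ *exposed* if group $j$ has no more observations strictly above $t$ than group $0$ has. Ties have probability zero, so matching by rank succeeds when no observation is exposed. Given a group-$0$ observation at $t\le t_0$, let $n_0$ and $n_j$ be these two counts among the other $n-1$ observations. Then
$$\mathbb P(n_0\ge n_j)\le\mathbb E\,2^{n_0-n_j}=\Big(1+\frac{u_0(t)}n-\frac{u(t)}{2n}\Big)^{n-1}\le e^{-u(t)/8}\le e^{-u_0(t)/(8\varepsilon)}.$$
The expected number of exposed observations is therefore at most
$$u_0(t_0)+\int_0^\infty e^{-x/(8\varepsilon)}\,dx\le9\varepsilon.$$
A union bound over $j$ proves the claim. By Markov's inequality, with probability at least $1/2$, at least half of the cells are dominated. This event does not involve $f$ or $\rho$.

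*First part.* Take any minimizer and a dominated cell with $|w_0|<1$. Some $j\ge1$ has $|w_j|\ge1$. Write $x=|w_0|<y=|w_j|$, and exchange $w_0$ and $w_j$.

Consider a matched pair of observations whose values of $|Y|$ are $a<a'$. Their absolute residuals change from $(xa,ya')$ to $(ya,xa')$. The maximum strictly decreases, and the sum decreases by $(y-x)(a'-a)>0$. Unmatched residuals in group $j$ also decrease. By (P), the exchange gives another minimizer.

Repeating this in each dominated cell produces a minimizer that neglects group $0$ in all of them. Its neglected mass is at least $D\alpha p/2=\alpha/(4q)\gtrsim\Delta(d/n)$.

*Second part.* Use the construction with $d$ replaced by $q$, so that there is one cell, and pad $X$ with zeros. Every group then has mass at least $c\Delta(1/n)$. With probability at least $3/4-qe^{-n/(2q)}\ge1/2$, the cell is dominated and each group $j\ge1$ is observed. Suppose that on this event some minimizer has $|w_0|<1$. Its objective value is positive, since $|w_j|\ge1$ for an observed group.

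Make the exchange above. The inequalities for matched pairs were strict, so we can also increase the new $|w_0|$ slightly without exceeding the original objective value. Now $\sum_j|w_j|>q+1$. Replace $w$ by $t(|w_0|,\dots,|w_q|)$, with $t<1$ chosen to restore the sum $q+1$. This point is feasible, and the replacement multiplies the objective by $t^2$, contradicting minimality. Every minimizer therefore neglects group $0$. ∎
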